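\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\bigskip}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\begin{center}
{\large On Fixed Points of Pointwise Contractive Set-Valued Maps beyond Rectifiably Path-Connected Spaces, with an Application to Nash Equilibrium}

\bigskip

Claude. Autonomous unpublished manuscript

\bigskip\bigskip

\textbf{Abstract}
\end{center}

\noindent We extend the fixed point theorem for set-valued pointwise contractions from compact, rectifiably path-connected spaces to compact connected spaces with countably many rectifiable path components. The extension uses a coherence condition, which is automatic in the original setting, for single-valued maps, and for convex-valued maps with a uniform modulus. With two components no extra condition is needed, while with three a fixed point can fail to exist. We also show that pointwise contraction cannot be weakened to pointwise shrinking, which answers a question of Ciesielski and Jasinski. The results are applied to strategic games.

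\section{Introduction}

Since Nash (1950), equilibria of strategic games have usually been found as fixed points of a best response map. The theorem of Kakutani (1941) provides such points under convexity assumptions. Metric fixed point theorems replace convexity by a contraction property. One of the least demanding is the pointwise property, which only asks that the slope of the map be less than one at each point. As it says nothing about distant points, it has to be paired with an assumption on the space. Loch-Temzelides (2022, Proposition 15), extending a single-valued theorem of Ciesielski and Jasinski (2016b), obtains a fixed point for a compact-valued pointwise contraction when the space is compact and every two of its points are joined by a path of finite length.

This paper weakens the last assumption. Paths of finite length divide a metric space into \textit{rectifiable components}, and the results just mentioned require that there be only one. We allow compact connected spaces with countably many. This class includes all compact connected sets that are countable unions of convex sets or of rectifiable curves, and its members need not be path-connected.

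Our main result, Proposition \ref{main}, gives a fixed point on such a space for every set-valued pointwise contraction that is \textit{coherent}, meaning that two orbits from a common point can only accumulate simultaneously in the same component. When there is one component every map is coherent, so the earlier theorem is a special case. Single-valued maps are always coherent, and so are convex-valued pointwise contractions with a uniform modulus. Coherence can be dropped if there are at most two components. In all these cases, every initial point has an orbit converging geometrically to a fixed point. Existence also holds without coherence for any finite number of components arranged as a tree.

Two examples mark the limits of these results. The first is a two-valued pointwise contraction without fixed points on a compact connected space with three rectifiable components. Thus two is exactly the largest number of components that guarantees a fixed point with no further hypothesis. The second is a pointwise shrinking map of a compact, rectifiably path-connected space that has no periodic points. We close with the consequences for pure-strategy Nash equilibrium.

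\section{Review of Main Concepts}

Nadler (1969) proved the set-valued version of Banach's theorem. He also treated maps that contract uniformly on all balls of a fixed radius, for which a complete connected domain suffices. In the pointwise setting the radius depends on the point, and distances are only controlled from the center of the ball. Hu and Kirk (1978), with a correction by Jungck (1982), showed that a single-valued pointwise contraction with a uniform modulus has a fixed point on a complete, rectifiably path-connected space. Ciesielski and Jasinski (2016b) removed the uniformity for compact spaces, and Loch-Temzelides (2022) gave set-valued versions of both results. Compactness alone is not enough: Ciesielski and Jasinski (2016a) constructed a pointwise contraction of a Cantor set with no periodic points, and Boro\'{n}ski, Kupka and Oprocha (2018, 2019) found many more. Popescu (2026) needs no connectedness, but requires contraction from $x$ on the whole ball of radius $d(x,f(x))$. For a survey, see Ciesielski and Jasinski (2018). None of these results is assumed below, and we indicate where their methods are used.

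Throughout, $(X,d)$ is a nonempty compact metric space, $B(x,\epsilon)$ is an open ball, $K(X)$ is the family of nonempty compact subsets of $X$, and $H$ is the Hausdorff distance on $K(X)$. Topological terms always refer to $d$. For $F:X\rightarrow K(X)$, put $F(A):=\bigcup_{x\in A}F(x)$, let $F^{(n)}$ be the $n$-th iterate, and let $\Fix(F):=\{x:x\in F(x)\}$.

\begin{definition}
A map $F:X\rightarrow K(X)$ is a \textbf{set-valued pointwise contraction} if each $x\in X$ admits $\beta_x\in[0,1)$ and $\epsilon_x>0$ such that
\begin{equation}\label{pc}
H(F(x),F(y))\leq\beta_x\,d(x,y)\quad\text{whenever }d(x,y)<\epsilon_x.
\end{equation}
It has \textbf{uniform modulus} $\beta<1$ if one can take $\beta_x=\beta$ for all $x$.
\end{definition}

Such a map is continuous with respect to $H$, and in particular its graph is closed. Continuity also implies, by induction on $n$, that
\begin{equation}\label{lsc}
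\{x:F^{(n)}(x)\cap U\neq\varnothing\}\text{ is open for every open }U\subseteq X.
\end{equation}

Let $d_r(x,y)\in[0,\infty]$ be the infimum of the lengths of the paths in $X$ from $x$ to $y$, with $\inf\varnothing=\infty$. The function $d_r$ is symmetric, satisfies the triangle inequality, and dominates $d$.

\begin{definition}
Write $x\sim y$ if $d_r(x,y)<\infty$. The equivalence classes of $\sim$ are the \textbf{rectifiable components} of $X$, or simply its \textbf{components}. For components $A\neq B$, write $A\Rightarrow B$ if $\overline{A}\cap B\neq\varnothing$. The \textbf{contact graph} has the components as vertices, and one edge between $A$ and $B$ for each ordered pair $(A,B)$ with $A\Rightarrow B$.
\end{definition}

If both $A\Rightarrow B$ and $B\Rightarrow A$, the contact graph has a double edge and is not a tree. A simple example with two components is the unit circle together with the spiral $\{(1+1/t)e^{it}:t\geq1\}$. It is connected but not path-connected. It also lacks the fixed point property for continuous maps, as the extension of $t\mapsto t+1$ shows.

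\begin{definition}
An \textbf{orbit} of $F$ is a sequence $(x_n)_{n\geq0}$ with $x_{n+1}\in F(x_n)$ for all $n$. A \textbf{cycle} is a periodic orbit. The \textbf{basin} $W(c)$ of a cycle $c=(c_n)$ is the set of initial points of orbits $(x_n)$ with $d(x_n,c_n)\rightarrow0$. A set $M\subseteq X$ is \textbf{invariant} if it is nonempty and closed, and $F(M)\subseteq M$.
\end{definition}

Let $O(x)$ be the closure of $\bigcup_{n\geq1}F^{(n)}(x)$. This set is invariant, because if $y_k\rightarrow y$, then every point of $F(y)$ is a limit of points of $F(y_k)$.

\begin{definition}
The map $F$ is \textbf{coherent} if $a\sim b$ whenever $(a,b)$ is a subsequential limit of $(x_n,y_n)$, for two orbits with $x_0=y_0$.
\end{definition}

We will need a classical compactness property of paths; see Myers (1945).

\begin{lemma}\label{length}
The function $d_r$ is lower semicontinuous on $X\times X$. If $L=d_r(x,y)<\infty$, there is a $1$-Lipschitz path $p:[0,L]\rightarrow X$ from $x$ to $y$.
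\end{lemma}

\begin{proof}
Suppose that $x_n\rightarrow x$, $y_n\rightarrow y$, and $d_r(x_n,y_n)\rightarrow L<\infty$. Parametrizing at constant speed, we can join $x_n$ to $y_n$ by a path on $[0,1]$ with Lipschitz constant at most $d_r(x_n,y_n)+1/n$. By the Arzel\`{a}--Ascoli Theorem, a subsequence converges to an $L$-Lipschitz path from $x$ to $y$. Hence $d_r(x,y)\leq L$. Taking constant sequences and rescaling gives the second claim.
\end{proof}

\section{Periodic Points of Pointwise Contractive Set-Valued Maps}

In this section and the next, $F:X\rightarrow K(X)$ is a set-valued pointwise contraction. Our first goal does not require $X$ to be connected.

\begin{proposition}\label{periodic}
Let $X$ have at most countably many rectifiable components. Then: (a) every invariant set contains a cycle; (b) the basins of the cycles are open and cover $X$.
\end{proposition}

The proof rests on three lemmas. The first combines the category argument of Ciesielski and Jasinski (2016b) with the construction of Lipschitz selections in Hermes (1971) and Belov and Chistyakov (2000).

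\begin{lemma}\label{lift}
Let $0<d_r(x,y)<\infty$ and $x'\in F(x)$. Then there is $y'\in F(y)$ with $d_r(x',y')<d_r(x,y)$. If $F$ has uniform modulus $\beta$, one can arrange that $d_r(x',y')\leq\beta d_r(x,y)$.
\end{lemma}

\begin{proof}
Take $p:[0,L]\rightarrow X$ from Lemma \ref{length} and put $G:=F\circ p$. Let $\gamma=\beta$ in the uniform case and $\gamma=1$ otherwise. For $0\leq a<b\leq L$, the set of $t\in[a,b]$ with $H(G(a),G(t))\leq\gamma(t-a)$ is closed and contains $a$. By (\ref{pc}), its largest element cannot be less than $b$. Thus $G$ is $\gamma$-Lipschitz.

We claim that there is a continuous nondecreasing function $v$ with $v(0)=0$, $v(L)<L$, and
\begin{equation}\label{control}
H(G(s),G(t))\leq v(t)-v(s),\qquad 0\leq s\leq t\leq L.
\end{equation}
In the uniform case, take $v(t)=\beta t$. In general, let $E_n$ be the set of $t\in[0,L]$ such that $H(G(s),G(t))\leq(1-1/n)|s-t|$ for all $s\in[0,L]$ with $|s-t|<1/n$. These sets are closed and cover $[0,L]$. By the Baire Category Theorem, some $E_n$ contains an interval $[a,b]$ with $0<b-a<1/n$. Then $G$ is $(1-1/n)$-Lipschitz on $[a,b]$, so we can let $v$ have slope $1-1/n$ there and slope $1$ elsewhere.

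For $m\geq1$, define $q_m$ on the grid $t_j=jL2^{-m}$ by setting $q_m(0)=x'$ and letting $q_m(t_{j+1})$ be a point of $G(t_{j+1})$ nearest to $q_m(t_j)$. By (\ref{control}), $d(q_m(s),q_m(t))\leq v(t)-v(s)$ for all grid points $s\leq t$. A diagonal subsequence converges at every point of every grid. Its limit extends to a path $q:[0,L]\rightarrow X$ satisfying the same inequality. This path has length at most $v(L)$ and joins $x'$ to $y':=q(L)\in F(y)$.
\end{proof}

Two consequences will be used repeatedly. First, if $F(x)$ meets a component $B$ for one point $x$ of a component $A$, then it does so for every $x\in A$. We then write $A\rightarrow B$. Second, if $(x_n)$ is an orbit and $y_0\sim x_0$, there is an orbit $(y_n)$ for which $d_r(x_n,y_n)$ is nonincreasing, and strictly decreasing as long as it is positive. We say that $(y_n)$ \textit{follows} $(x_n)$.

The next lemma minimizes displacement, as in Edelstein (1962) and Ciesielski and Jasinski (2016b). Loch-Temzelides (2022) works with the Hausdorff distance from $\{x\}$ to $F(x)$. Since that distance vanishes only when $F(x)=\{x\}$, we minimize over individual orbits instead.

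\begin{lemma}\label{minimize}
Let $M$ be invariant and $n\geq1$. If $x\sim y$ for some $x\in M$ and $y\in F^{(n)}(x)$, then $M\cap\Fix(F^{(n)})\neq\varnothing$.
\end{lemma}

\begin{proof}
The orbit segments $(x_0,\ldots,x_n)$ with $x_0\in M$ form a compact set. By Lemma \ref{length}, $d_r(x_0,x_n)$ attains a minimum $L$ on this set, and $L<\infty$ by hypothesis. Suppose that $L>0$. Take a minimizing segment, and follow it by $(y_0,\ldots,y_n)$, starting at $y_0=x_n\in M$. Then
\begin{equation*}
d_r(y_0,y_n)=d_r(x_n,y_n)<d_r(x_0,y_0)=L,
\end{equation*}
which contradicts minimality. Hence $L=0$.
\end{proof}

Countability enters only through the third lemma.

\begin{lemma}\label{baire}
Let $X$ have at most countably many rectifiable components. Every invariant set contains an invariant set $M$ with a nonempty relatively open subset $V$ such that: (a) $V$ lies in one component; (b) for each $x\in M$ there is $n\geq1$ with $F^{(n)}(x)\cap V\neq\varnothing$.
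\end{lemma}

\begin{proof}
By compactness and Zorn's Lemma, the given set contains a minimal invariant set $M$. Choose a point $a_A$ in each component $A$. The countably many sets $\{x\in M:d_r(a_A,x)\leq m\}$, $m\in\mathbb{N}$, cover $M$, and they are closed by Lemma \ref{length}. One of them therefore contains a nonempty relatively open set $V$. This gives (a). Minimality implies that $O(x)=M$ for all $x\in M$, which gives (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{periodic}]
\textit{(a)} Take $M$ and $V$ from Lemma \ref{baire}, and let $x\in V$. There are $n\geq1$ and $y\in F^{(n)}(x)\cap V$. Since $x\sim y$, Lemma \ref{minimize} yields a cycle in $M$.

\textit{(b)} Given a cycle $c$, put $\epsilon:=\min_n\epsilon_{c_n}>0$ and $\beta:=\max_n\beta_{c_n}<1$. Suppose that an orbit segment $(x_0,\ldots,x_m)$ satisfies $d(x_m,c_m)<\epsilon$. Continue it by letting $x_{n+1}$ be a point of $F(x_n)$ nearest to $c_{n+1}$. Applying (\ref{pc}) at $c_n$, we obtain inductively
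\begin{equation}\label{attract}
d(x_n,c_n)\leq\beta^{n-m}d(x_m,c_m),\qquad n\geq m.
\end{equation}
Consequently,
\begin{equation*}
W(c)=\bigcup_{m\geq1}\{x:F^{(m)}(x)\cap B(c_m,\epsilon)\neq\varnothing\},
\end{equation*}
and this set is open by (\ref{lsc}). Now let $x\in X$. By part (a), $O(x)$ contains a cycle $c$. Some $F^{(m)}(x)$ then comes within the corresponding $\epsilon$ of a term of $c$. After shifting the cycle so that this term has index $m$, we get $x\in W(c)$.
\end{proof}

\section{Fixed Points of Pointwise Contractive Set-Valued Maps}

We now add connectedness and state the main result.

\begin{proposition}\label{main}
Let $X$ be compact and connected, with at most countably many rectifiable components, and let $F:X\rightarrow K(X)$ be a set-valued pointwise contraction. Then $\Fix(F)\neq\varnothing$ under any one of the following conditions:

(a) $F$ is coherent;

(b) $X$ has at most two rectifiable components;

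(c) the contact graph of $X$ is a finite tree.

\noindent In cases (a) and (b), there are also constants $R<\infty$ and $\gamma\in(0,1)$ such that every point of $X$ starts an orbit $(x_n)$ with $d(x_n,x^{\ast})\leq R\gamma^n$ for all $n$, for some $x^{\ast}\in\Fix(F)$.
\end{proposition}

All three conditions hold when $X$ is rectifiably path-connected. To prove the Proposition, we first show that connectedness prevents the cycles of a coherent map from moving between components.

\begin{lemma}\label{coherent}
Let $X$ be connected, with at most countably many rectifiable components, and let $F$ be coherent. Then a single component contains all the cycles, and every invariant set contains a fixed point.
\end{lemma}

\begin{proof}
Call two cycles $c,c'$ \textit{parallel} if $c_s\sim c'_s$ for all $s$. This is an equivalence relation. Suppose that $x\in W(c)\cap W(c')$, and let $(x_n)$ and $(y_n)$ be corresponding orbits from $x$. If $N$ is a common period of the two cycles, then $(x_{s+jN},y_{s+jN})\rightarrow(c_s,c'_s)$ as $j\rightarrow\infty$, for each $s$. By coherence, $c$ and $c'$ are parallel.

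For each class of parallel cycles, form the union of their basins. We have just shown that these unions are pairwise disjoint. They are nonempty, and by Proposition \ref{periodic} they are open and cover $X$. Since $X$ is connected, there is only one class. In particular, each cycle $(c_n)$ is parallel to its shift $(c_{n+1})$, so all terms of all cycles lie in one component. Finally, an invariant set contains a cycle $c$. As $c_0\sim c_1$, Lemma \ref{minimize} applies with $n=1$.
\end{proof}

When the number of components is finite, this leads to a bound on periods that holds for all pointwise contractions.

\begin{lemma}\label{finite}
Let $X$ be connected, with exactly $k$ rectifiable components, where $2\leq k<\infty$. Then every invariant set meets $\Fix(F^{(n)})$ for some $1\leq n\leq k-1$.
\end{lemma}

\begin{proof}
Suppose that this fails for an invariant set $M'$. By Lemma \ref{minimize}, any $k$ consecutive terms of an orbit in $M'$ lie in distinct components. Fix such an orbit $(w_n)$. Then $w_{n+k}\sim w_n$, so we can label the components $C_i$, $i\in\mathbb{Z}_k$, in such a way that $w_n\in C_n$. If $n\geq k$ and $y\in F(w_n)$, then $w_{n-k+2},\ldots,w_n,y$ are $k$ consecutive terms of an orbit, which forces $y\in C_{n+1}$. Lemma \ref{lift} now implies
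\begin{equation}\label{rotate}
F(C_i)\subseteq C_{i+1}\quad\text{for all }i\in\mathbb{Z}_k.
\end{equation}
We will deduce that $F$ is coherent. Lemma \ref{coherent} then gives a fixed point, contradicting (\ref{rotate}).

Take $M$ and $V$ from Lemma \ref{baire}, and put $M_i:=M\cap C_i$. These sets are nonempty by (\ref{rotate}). Given $x\in M$, choose $n$ such that $F^{(n)}(x)$ meets $V$. By (\ref{lsc}) and invariance, $F^{(n)}(x')$ meets $V$ for all $x'\in M$ close to $x$. Since $V$ lies in one component, (\ref{rotate}) shows that $x'\sim x$. Thus each $M_i$ is open in $M$. As these sets partition $M$, each is also compact.

Let $(x_n)$ be any orbit, with $x_0\in C_i$. Follow it by an orbit $(z_n)$ with $z_0\in M_i$. Then $z_n\in M_{i+n}$, and $d_r(x_n,z_n)$ is bounded. By Lemma \ref{length} and compactness of $M_{i+s}$, every subsequential limit of $x_n$ along indices $n\equiv s\pmod k$ belongs to $C_{i+s}$. The same applies to any other orbit $(y_n)$ from $x_0$. Every subsequence of $(x_n,y_n)$ has a further subsequence with indices in one residue class. Hence $F$ is coherent.
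\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
\textit{(a), (b)} By Lemma \ref{coherent}, or by Lemma \ref{finite} with $k=2$, every set $O(x)$ contains a fixed point. The open sets
\begin{equation*}
\{x:F^{(m)}(x)\cap B(x^{\ast},\epsilon_{x^{\ast}})\neq\varnothing\},\qquad m\geq1,\quad x^{\ast}\in\Fix(F),
\end{equation*}
therefore cover $X$. Choose a finite subcover. Let $m_0$ be the largest $m$ that occurs in it, and let $\gamma\in(0,1)$ bound the numbers $\beta_{x^{\ast}}$ that occur. Applying (\ref{attract}) to constant cycles gives the stated estimate with $R=\gamma^{-m_0}\diam X$.

\textit{(c)} Suppose that $A\Rightarrow B$, and choose $x_j\in A$ converging to $y\in B$. If $A\rightarrow A'$, points $x'_j\in F(x_j)\cap A'$ have a subsequential limit in $F(y)$. Its component $B'$ satisfies $B\rightarrow B'$. If instead we are given $B\rightarrow B'$, a point of $F(y)\cap B'$ is a limit of points $x'_j\in F(x_j)$. Infinitely many of these lie in one component $A'$, and $A\rightarrow A'$. In both situations,
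\begin{equation}\label{edge}
A'=B'\quad\text{or}\quad A'\Rightarrow B'.
\end{equation}

Let $m$ be the least distance in the tree between components $A,A'$ with $A\rightarrow A'$. If $m=0$, Lemma \ref{minimize} gives a fixed point. Suppose that $m\geq1$, and let $A_0,\ldots,A_m$ be a path without repeated vertices such that $A_0\rightarrow A_m$. Apply (\ref{edge}) to the edge between $A_0$ and $A_1$. We get a component $A_{m+1}$ with $A_1\rightarrow A_{m+1}$. Minimality of $m$ excludes $A_{m+1}=A_m$. Hence $(A_m,A_{m+1})$ is an edge, with the same orientation under $\Rightarrow$ as $(A_0,A_1)$.

Moreover, $A_{m+1}\neq A_{m-1}$. For $m\geq2$ this follows again from minimality, and for $m=1$ equality would produce a double edge. Thus $A_1,\ldots,A_{m+1}$ is a path of the same kind as before. Repeating the construction gives an infinite walk that never backtracks, which is impossible in a finite tree.
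\end{proof}

The idea in part (c), of pursuing a point's image through a tree, is familiar from fixed point theory on dendrites; compare Plunkett (1956). We next record two classes of coherent maps. The first strengthens the theorem of Ciesielski and Jasinski (2016b) without any new assumption on the map.

\begin{corollary}\label{classes}
Let $X$ be compact and connected, with at most countably many rectifiable components.

(a) Every single-valued pointwise contraction of $X$ has a unique fixed point, to which its iterates converge uniformly at a geometric rate.

(b) Let $F$ be a set-valued pointwise contraction with a uniform modulus. Suppose that there is $D<\infty$ with $d_r(y,z)\leq D$ for all $x\in X$ and $y,z\in F(x)$. Then all the conclusions of Proposition \ref{main} hold. Such a $D$ exists whenever $X$ lies in a normed space and $F$ has convex values.
\end{corollary}

\begin{proof}
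\textit{(a)} Each point starts only one orbit, so the map is coherent and Proposition \ref{main} applies. Any two fixed points lie in the same component by Lemma \ref{coherent}, and hence coincide by Lemma \ref{lift}.

\textit{(b)} Let $\beta$ be the modulus. For two orbits with $x_0=y_0$, Lemma \ref{lift} gives inductively
\begin{equation*}
d_r(x_{n+1},y_{n+1})\leq\beta d_r(x_n,y_n)+D.
\end{equation*}
Thus $d_r(x_n,y_n)\leq D/(1-\beta)$ for all $n$, and $F$ is coherent by Lemma \ref{length}. For convex values, take $D=\diam X$.
\end{proof}

\section{Pointwise Contractive and Shrinking Maps without Fixed Points}

Both constructions in this section adapt a device used for Cantor systems by Ciesielski and Jasinski (2016a) and by Boro\'{n}ski, Kupka and Oprocha (2018, 2019). At each scale, sizes decrease along orbits and are reset on a small set, chosen so that any given point is affected at only finitely many scales.

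To implement this on connected spaces, we use an elementary fact. Let $\rho$ be a metric, possibly taking the value $\infty$, and let $h\geq0$ be $1$-Lipschitz for $\rho$. Then
\begin{equation}\label{truncate}
\rho_h(x,y):=\min\{\rho(x,y),\,h(x)+h(y)\}
\end{equation}
is a pseudometric. The only case of the triangle inequality that needs comment is the mixed one, where $\rho(x,y)+h(y)+h(z)\geq h(x)+h(z)$.

The first example shows that coherence cannot be omitted from Proposition \ref{main}(a), and that the number two in Proposition \ref{main}(b) is optimal.

\begin{proposition}\label{three}
There are a compact connected metric space $X$ with exactly three rectifiable components and a set-valued pointwise contraction $F:X\rightarrow K(X)$ with uniform modulus $1/2$, such that each $F(x)$ has two points and $\Fix(F)=\varnothing$.
\end{proposition}

Each component will be an interval with a tree attached. The branches of the tree have infinite length and converge to points of the other two intervals. The set $F(x)$ will have one point in each component not containing $x$.

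\bigskip

\begin{proof}
\textit{Step 1: Intervals and states.} Put $\lambda:=1/100$ and $(o_0,o_1,o_2):=(0,4,8)$, with indices in $\mathbb{Z}_3$. Let $P_i:=[o_i-1,o_i+1]$ and $P:=P_0\cup P_1\cup P_2$. For $e=\pm1$, define $f_e:P\rightarrow P$ by
\begin{equation*}
f_e(o_i+u):=o_{i+e}+\lambda(u+e),\qquad |u|\leq1.
\end{equation*}

Let $\sigma$ be the shift, $(\sigma\theta)_k=\theta_{k+1}$. Fix an infinite minimal subshift $\Theta\subseteq\{-1,0,1\}^{\mathbb{Z}}$ whose elements are concatenations of the blocks $(1,-1)$ and $(1,-1,0)$. Thus $\Theta$ is compact, $\sigma\Theta=\Theta$, and every forward orbit is dense. To obtain one, substitute these blocks for the two letters of a Sturmian subshift, which is infinite and minimal (Morse and Hedlund, 1940), and take all shifts.

A \textit{state} is a triple $\omega=(i,\theta,z)$, where $i\in\mathbb{Z}_3$, $\theta\in\Theta$, and $z=(z_k)_{k\geq1}$ is a sequence of signs $\pm1$ with $z_k=\theta_{-k}$ whenever $\theta_{-k}\neq0$. The form of the blocks implies that, for $k\geq2$, we have $\theta_{-k}=0$ exactly when $z_{k+1}=-1$ and $z_{k-1}=1$. Therefore,
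\begin{equation}\label{decode}
z_1,\ldots,z_{\ell+1}\text{ determine }\theta_{-\ell},\ldots,\theta_{-2}.
\end{equation}
Associate with $\omega$ the points
\begin{equation*}
y_n(\omega):=o_i+\sum_{k=1}^{n}z_k\lambda^k,\qquad y(\omega):=\lim_{n\rightarrow\infty}y_n(\omega).
\end{equation*}
Its \textit{color} is $j=j(\omega):=i-1$ if $\theta_0=-1$, and $j:=i+1$ otherwise. Also put $\kappa:=1$ if $\theta_0=0$, and $\kappa:=-1$ otherwise.

Call a sign $e$ \textit{admissible} for $\omega$ if $\theta_0\in\{0,e\}$. In that case,
\begin{equation*}
S_e\omega:=(i+e,\ \sigma\theta,\ (e,z_1,z_2,\ldots))
\end{equation*}
is a state, and $y(S_e\omega)=f_e(y(\omega))$. We claim that, in $\mathbb{Z}_3$,
\begin{equation}\label{color}
j+\kappa e=
\begin{cases}
j(S_e\omega)&\text{if }e\text{ is admissible,}\\
i+e&\text{otherwise.}
\end{cases}
\end{equation}
If $\theta_0=0$, then $\theta_1=1$ and both sides equal $i+1+e$. If $\theta_0=e$, both sides equal $i$, because $1$ is always followed by $-1$, while $-1$ never is. If $\theta_0=-e$, the left side is $i-2e=i+e$.

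\textit{Step 2: The set $X$ and the map $F$.} For $n\geq1$, regard the finite list
\begin{equation*}
\omega|n:=(i;\ \theta_{-n},\ldots,\theta_n;\ z_1,\ldots,z_n)
\end{equation*}
as a vertex, and put $\omega|0:=o_{j(\omega)}$. Each vertex $\omega|n$ determines $\omega|(n-1)$. Join the two by one edge of length $\lambda^{-n}$, said to have \textit{level} $n$. There are finitely many edges of each level. Let $C_j$ be the tree formed by $P_j$ and the edges of the states of color $j$, and put $X:=C_0\cup C_1\cup C_2$. Let $\rho$ be the path metric on each tree, with $\rho=\infty$ between different trees.

Given $\omega$ and $e=\pm1$, put $a_0:=f_{\kappa e}(o_j)$ and, for $n\geq1$,
\begin{equation*}
a_n:=
\begin{cases}
(S_e\omega)|(n-1)&\text{if }e\text{ is admissible,}\\
f_e(y_n(\omega))&\text{otherwise.}
\end{cases}
\end{equation*}
By (\ref{color}), all these points lie in $C_{j+\kappa e}$. For $n\geq1$, both $a_{n-1}$ and $a_n$ are determined by $e$ and $\omega|n$. We can thus define $g_e$ on $X\setminus P$ by mapping the edge from $\omega|(n-1)$ to $\omega|n$ at constant speed onto the segment from $a_{n-1}$ to $a_n$. Set
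\begin{equation*}
F(x):=
\begin{cases}
\{f_1(x),f_{-1}(x)\}&\text{if }x\in P,\\
\{g_1(x),g_{-1}(x)\}&\text{if }x\notin P.
\end{cases}
\end{equation*}
For $x\in C_j$, this set consists of one point $F_1(x)\in C_{j+1}$ and one point $F_{-1}(x)\in C_{j-1}$. Hence $\Fix(F)=\varnothing$.

The choice of $a_0$ makes $F_{\pm1}$ continuous for $\rho$ at the points $o_j$. Moreover, $a_0$ and $a_1$ lie in $P_{j+\kappa e}$ at distance at most $3\lambda$, and $\rho(a_{n-1},a_n)\leq\lambda^{1-n}$ for $n\geq2$. It follows that $F_{\pm1}$ are $\lambda$-Lipschitz for $\rho$.

\textit{Step 3: A height function.} The tails $(\theta_k)_{k\leq-2}$, $\theta\in\Theta$, form a compact, totally disconnected set. This set is infinite, since otherwise $\Theta$ would have a bounded number of words of each length and would be finite. It therefore contains infinitely many disjoint nonempty clopen sets. Using also minimality and compactness, we obtain disjoint nonempty sets $U_1,U_2,\ldots\subseteq\Theta$ and integers $2\leq\ell_1<\ell_2<\cdots$ with two properties:
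\begin{itemize}
\item membership in $U_m$ depends only on $\theta_{-\ell_m},\ldots,\theta_{-2}$;
\item for every $\theta\in\Theta$, there is $0\leq k<\ell_m$ with $\sigma^k\theta\in U_m$.
\end{itemize}

Put $N_m:=m\ell_m$, so that $N_{m+1}-N_m\geq\ell_m$. Call a pair $(\theta,n)$ \textit{marked} if $1\leq n<N_1$, or if $N_m\leq n<N_{m+1}$ and $\theta\in U_m$ for some $m$. Let $\tau(\theta,n)$ be the least $k\geq0$ for which $(\sigma^k\theta,n-k)$ is marked. This number is less than $n$, and it depends only on $n$ and $\theta_{-n},\ldots,\theta_n$. Furthermore,
\begin{equation}\label{wait}
\tau(\theta,n)\leq2\ell_m\leq2n/m\qquad\text{if }N_m\leq n<N_{m+1}.
\end{equation}
Indeed, within $\ell_m$ steps we either meet a marked pair or reach level $N_m-1$. In the latter case the pair is marked if $m=1$, and otherwise a marked pair occurs within $\ell_{m-1}$ further steps.

For $n\geq1$, define
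\begin{equation*}
h(\omega|n):=\eta\,2^{-n}\,8^{\tau(\theta,n)}.
\end{equation*}
By (\ref{wait}), we can fix $\eta\in(0,1]$ so that all these values are at most $1$. We also have, uniformly in $\omega$,
\begin{equation}\label{size}
\eta2^{-n}\leq h(\omega|n)\leq2^{-n+o(n)}.
\end{equation}
If $(\theta,n)$ is unmarked, then $\tau(\sigma\theta,n-1)=\tau(\theta,n)-1$. For admissible $e$, this gives
\begin{equation}\label{quarter}
h((S_e\omega)|(n-1))=h(\omega|n)/4.
\end{equation}
Put $h:=0$ on $P$, and extend $h$ affinely along the edges.

\textit{Step 4: The metric.} Define $\pi:X\rightarrow\mathbb{R}$ to be the identity on $P$, to equal $y_n(\omega)$ at $\omega|n$ for $n\geq1$, and to be affine along the edges. Every edge has length at least $100$, so $h$ and $\pi$ are $1$-Lipschitz for $\rho$. With the notation (\ref{truncate}), let
\begin{equation*}
d(x,x'):=|\pi(x)-\pi(x')|+\rho_h(x,x').
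\end{equation*}
This is a metric, since $h$ vanishes only on $P$, where $\pi$ is injective. It satisfies $d\leq2\rho$ and
\begin{equation}\label{toP}
d(x,y)=|\pi(x)-y|+h(x)\qquad\text{for }x\in X,\ y\in P.
\end{equation}

Let $X_N$ be the union of $P$ and the edges of level at most $N$. It is compact for $\rho$, and hence for $d$. If $x_k$ lie on edges whose levels tend to infinity, then $h(x_k)\rightarrow0$ and eventually $\pi(x_k)\in P$. By (\ref{toP}), a subsequence converges to a point of $P$. Thus $(X,d)$ is compact.

Each $C_j$ is rectifiably path-connected. None is closed, since every color occurs and $\omega|n\rightarrow y(\omega)\in C_i$, where $i\neq j(\omega)$. In a separation of $X$ into two nonempty closed sets, one of the two would be a single $C_j$. Hence $X$ is connected.

\textit{Step 5: The contraction property.} If $x\notin P$ and $d(x,x')<h(x)$, then $\rho(x,x')\leq d(x,x')$. By Step 2, $H(F(x),F(x'))\leq2\lambda\,d(x,x')$. It remains to verify (\ref{pc}) at a given point $y\in P$.

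Put $Y_m:=\{y(\omega):\theta\in U_m\}$. Suppose that $m<m'$, and that states $\omega,\omega'$ have $\theta\in U_m$ and $\theta'\in U_{m'}$. By (\ref{decode}), $z$ and $z'$ differ in one of their first $\ell_m+1$ terms, so $|y(\omega)-y(\omega')|\geq\lambda^{\ell_m+1}$. The triangle inequality then shows that
\begin{equation}\label{far}
\operatorname{dist}(y,Y_m)\geq\tfrac12\lambda^{\ell_m+1}\quad\text{for all but at most one }m.
\end{equation}

Let $x$ lie on the edge of level $n\geq3$ of a state $\omega$, with $d(x,y)<1$. Then $y$ and $y(\omega)$ lie in the same interval $P_i$. For both signs $e$, the definitions give
\begin{equation*}
|\pi(x)-y(\omega)|\leq2\lambda^n,\qquad|\pi(g_e(x))-f_e(y(\omega))|\leq2\lambda^{n-1}.
\end{equation*}
Together with (\ref{toP}), these inequalities imply
\begin{equation}\label{estimate}
d(g_e(x),f_e(y))\leq\lambda\,d(x,y)+3\lambda^{n-1}+h(g_e(x)).
\end{equation}
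Since $d(x,y)\geq h(x)\geq\eta2^{-n}$, the second term is at most $d(x,y)/8$ for large $n$.

We show that the third term is at most $d(x,y)/4$ for large $n$. If neither $(\theta,n-1)$ nor $(\theta,n)$ is marked, this follows from (\ref{quarter}) when $e$ is admissible, and from $h(g_e(x))=0$ when it is not. Suppose that one of the pairs is marked and $n>N_1$. Then $\theta\in U_m$ for some $m$ with $N_m\leq n\leq N_{m+1}$. Here $m\rightarrow\infty$ as $n\rightarrow\infty$, and $\ell_m\leq n/m$. For large $n$, (\ref{far}) gives
\begin{equation*}
d(x,y)\geq|\pi(x)-y|\geq\tfrac12\lambda^{\ell_m+1}-2\lambda^n\geq2^{-o(n)},
\end{equation*}
whereas $h(g_e(x))\leq2^{-n+o(n)}$ by (\ref{size}). This proves the bound. All these estimates are uniform in $\omega$. By (\ref{estimate}), there is therefore an $N$, depending only on $y$, such that
\begin{equation*}
H(F(x),F(y))\leq\tfrac12d(x,y)\qquad\text{if }x\notin X_N\text{ and }d(x,y)<1.
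\end{equation*}

Finally, $X_N$ is a finite union of compact intervals and edges. Those that do not contain $y$ are at a positive distance from it. On the interval containing $y$, we have $H(F(x),F(y))\leq\lambda d(x,y)$. An edge containing $y$ has level $1$, and then $y=o_j$. Let $x$ lie a fraction $t$ of the way along it. Since $y_1(\omega)\notin P_j$, we have $d(x,y)\geq|\pi(x)-y|\geq3t$, while $H(F(x),F(y))\leq3\lambda t$ by Step 2. Thus $F$ is a pointwise contraction with uniform modulus $1/2$.

The space $X$ has at most three rectifiable components, and by Proposition \ref{main}(b) it cannot have fewer.
\end{proof}

The second example concerns the contraction hypothesis.

\begin{definition}
A map $f:X\rightarrow X$ is \textbf{pointwise shrinking} if each $x$ has a neighborhood in which $d(f(x),f(y))<d(x,y)$ for all $y\neq x$.
\end{definition}

Ciesielski and Jasinski (2018) asked whether such a map must have a fixed or periodic point when $X$ is compact and rectifiably path-connected. The answer is negative, even for metrics arbitrarily close to that of a circle.

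\begin{proposition}\label{shrinking}
Let $\rho$ be the arc length metric on $\mathbb{T}=\mathbb{R}/\mathbb{Z}$, let $f$ be an irrational rotation, and let $\delta>0$. There is a metric $d$ with $\rho\leq d\leq(1+\delta)\rho$ for which $f$ is pointwise shrinking. In particular, $(\mathbb{T},d)$ is compact and rectifiably path-connected, and $f$ has no periodic points.
\end{proposition}

\begin{proof}
For $n\geq1$, let $r_n:=2^{-n-1}$ and $I_n:=(0,r_n)$. Choose a Lipschitz function $\chi_n:\mathbb{T}\rightarrow[0,1]$ that equals $1$ outside $I_n$ and vanishes on a nonempty open interval. All orbits of $f$ enter that interval within a bounded number of steps. Hence
\begin{equation*}
u_n(x):=\sum_{k=0}^{\infty}\prod_{j=0}^{k}\chi_n(f^{(j)}(x))
\end{equation*}
is a finite sum of nonnegative Lipschitz functions. It satisfies $u_n=\chi_n\cdot(1+u_n\circ f)$, so $u_n\circ f=u_n-1$ outside $I_n$. Put $h_n:=r_n+\eta_nu_n$, with $\eta_n>0$ so small that $h_n$ is $1$-Lipschitz and $h_n\leq2r_n$. Then $h_n\circ f<h_n$ outside $I_n$. Using (\ref{truncate}), define
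\begin{equation*}
d:=\rho+\delta\sum_{n=1}^{\infty}2^{-n}\rho_{h_n}.
\end{equation*}
This is a metric, and $\rho\leq d\leq(1+\delta)\rho$.

Fix $x$, let $y\neq x$, and put $t:=\rho(x,y)=\rho(f(x),f(y))$. If $x\neq0$, assume that $t<\rho(x,0)/2$. If $x=0$, no restriction is needed. We compare the terms of $d(f(x),f(y))$ with those of $d(x,y)$.

If $r_n\geq t$, then $\rho_{h_n}$ equals $t$ on both pairs. If $r_n<t$, then neither $x$ nor $y$ lies in $I_n$. Indeed, $\rho(y,0)\geq t$, and either $x=0$ or $\rho(x,0)>t$. Consequently,
\begin{equation*}
h_n(f(x))+h_n(f(y))<h_n(x)+h_n(y)\leq4r_n.
\end{equation*}
Thus $\rho_{h_n}(f(x),f(y))\leq\rho_{h_n}(x,y)$ for every $n$, with strict inequality once $4r_n<t$. Summing over $n$ gives $d(f(x),f(y))<d(x,y)$.
\end{proof}

\section{An Application: Pure-Strategy Nash Equilibria}

Consider a game with players $i=1,\ldots,n$, nonempty compact metric strategy spaces $(X_i,d_i)$, and continuous payoffs $u_i$ on $X:=X_1\times\cdots\times X_n$. Give $X$ the metric $d:=\max_id_i$. For a profile $\mathbf{x}$, let $BR_i(\mathbf{x})$ be the set of maximizers of $u_i(\cdot,\mathbf{x}_{-i})$, and put $BR(\mathbf{x}):=\prod_iBR_i(\mathbf{x})$. Then $BR$ maps $X$ into $K(X)$, and its fixed points are the pure-strategy Nash equilibria. Its orbits are the sequences of simultaneous best responses.

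\begin{corollary}
Suppose that each $X_i$ is connected and has at most countably many rectifiable components, and that $BR$ is a set-valued pointwise contraction. Assume that one of the following holds: (a) best responses are unique; (b) each $X_i$ lies in a normed space, best response sets are convex, and $BR$ has a uniform modulus; (c) $X$ has at most two rectifiable components. Then a pure-strategy Nash equilibrium exists, and from every initial profile some sequence of simultaneous best responses converges geometrically to an equilibrium. In case (a), the equilibrium is unique.
\end{corollary}

\begin{proof}
The space $X$ is compact and connected. A product of rectifiable components of the $X_i$ is rectifiably path-connected, so $X$ has at most countably many rectifiable components. Apply Corollary \ref{classes} in cases (a) and (b), and Proposition \ref{main}(b) in case (c).
\end{proof}

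Some condition such as (a)--(c) is needed for games as well. Let two players both choose from the space of Proposition \ref{three}, with metrics $d_1=d$ and $d_2=\frac34d$, and with payoffs
\begin{equation*}
u_1(x_1,x_2)=-\operatorname{dist}(x_1,F(x_2)),\qquad u_2(x_1,x_2)=-d(x_1,x_2).
\end{equation*}
Then $BR(x_1,x_2)=F(x_2)\times\{x_1\}$ is a pointwise contraction with uniform modulus $3/4$. A pure-strategy equilibrium would be a pair with $x_1=x_2\in\Fix(F)$, so none exists.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Belov, S.A. and V.V. Chistyakov (2000). A selection principle for mappings of bounded variation. \textit{J. Math. Anal. Appl.} 249, 351--366.
\item Boro\'{n}ski, J.P., J. Kupka and P. Oprocha (2018). Edrei's conjecture revisited. \textit{Ann. Henri Poincar\'{e}} 19, 267--281.
\item Boro\'{n}ski, J.P., J. Kupka and P. Oprocha (2019). All minimal Cantor systems are slow. arXiv:1902.10641.
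\item Ciesielski, K.C. and J. Jasinski (2016a). An auto-homeomorphism of a Cantor set with derivative zero everywhere. \textit{J. Math. Anal. Appl.} 434, 1267--1280.
\item Ciesielski, K.C. and J. Jasinski (2016b). On fixed points of locally and pointwise contracting maps. \textit{Topology Appl.} 204, 70--78.
\item Ciesielski, K.C. and J. Jasinski (2018). Fixed point theorems for maps with local and pointwise contraction properties. \textit{Canad. J. Math.} 70, 538--594.
\item Edelstein, M. (1962). On fixed and periodic points under contractive mappings. \textit{J. London Math. Soc.} 37, 74--79.
\item Hermes, H. (1971). On continuous and measurable selections and the existence of solutions of generalized differential equations. \textit{Proc. Amer. Math. Soc.} 29, 535--542.
\item Hu, T. and W.A. Kirk (1978). Local contractions in metric spaces. \textit{Proc. Amer. Math. Soc.} 68, 121--124.
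\item Jungck, G. (1982). Local radial contractions: a counter-example. \textit{Houston J. Math.} 8, 501--506.
\item Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. \textit{Duke Math. J.} 8, 457--459.
\item Loch-Temzelides, T. (2022). On fixed points of locally and pointwise contractive set-valued maps with an application to the existence of Nash equilibrium in games. arXiv preprint.
\item Morse, M. and G.A. Hedlund (1940). Symbolic dynamics II. Sturmian trajectories. \textit{Amer. J. Math.} 62, 1--42.
\item Myers, S.B. (1945). Arcs and geodesics in metric spaces. \textit{Trans. Amer. Math. Soc.} 57, 217--227.
\item Nadler, S.B. (1969). Multi-valued contraction mappings. \textit{Pacific J. Math.} 30, 475--488.
\item Nash, J. (1950). Equilibrium points in $n$-person games. \textit{Proc. Natl. Acad. Sci. USA} 36, 48--49.
\item Plunkett, R.L. (1956). A fixed point theorem for continuous multi-valued transformations. \textit{Proc. Amer. Math. Soc.} 7, 160--163.
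\item Popescu, O. (2026). On significant pointwise contractions and annular contractions. arXiv:2606.21319.
\end{list}

\end{document}
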